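# Memory Bounds for Single-Consumer Bounded Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-blocking bounded queue of capacity $C$ needs some memory beyond the $C$ slots for its elements. Aksenov, Koval, Kuznetsov and Paramonov proved that a value-independent queue of large capacity needs a number of extra slots linear in the number of threads, provided that every thread may both enqueue and dequeue. They left open the cases of a single consumer and of a single producer.

We show that a single consumer removes the need for extra slots, but that the linear overhead remains once metadata is counted. Consider a deterministic, obstruction-free, linearizable queue over at least $C$ values, with $P\le C^{1/2-\varepsilon}$ producers, one consumer, $X$ extra slots and $B$ bits of metadata. Assume that each slot holds either null or an enqueued element, and is accessed by single-location read-modify-write primitives. The algorithm may compare, hash and rearrange elements arbitrarily. We prove that $B+X\log C=\Omega(P)$. If, in addition, a full queue always has $C$ non-null slots, then $B+X\log C=\Omega(P\log C)$. The latter bound is tight for any number of consumers.

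## 1 Introduction

Many concurrent queues have only one consumer. In a sharded store, for example, many threads submit requests to the one thread that serves a shard [1]. This restriction seems to remove the main obstacle to a compact implementation. A delayed dequeuer can no longer erase an element from a later round, because no other dequeuer can overtake it.

Aksenov et al. [3] studied the *memory overhead* of bounded queues, that is, the memory used in addition to the $C$ element slots. For $T<2C$ threads, they proved that an obstruction-free queue needs $\Omega(T)$ extra slots. Their proof pauses dequeuers as well as enqueuers. It also assumes *value-independence*: informally, the algorithm behaves in the same way whatever the elements are. The single-producer and single-consumer cases head their list of future work.

This paper asks: **does the linear overhead survive when there is one consumer and the algorithm may inspect its elements?**

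**Our contribution.** We first give a lock-free, value-independent, single-consumer queue with no extra slots (Section 2). Thus the theorem of [3] does not extend to one consumer, and a lower bound has to count metadata.

Our main result is such a bound (Theorem 3.6). It covers deterministic obstruction-free linearizable queues over at least $C$ values, with $P\le C^{1/2-\varepsilon}$ producers. Their slots hold only elements or null and are accessed by single-location read-modify-write primitives. With $X$ extra slots and $B$ metadata bits:

- every such queue has $B+X\log C=\Omega(P)$;
- every such queue that has $C$ non-null slots when full has $B+X\log C=\Omega(P\log C)$.

Neither bound assumes value-independence, and both also apply to queues with many consumers. A variant of the algorithm of [3], with one wide metadata location, matches the second bound for any number of consumers. For this class and range of $P$, the optimal overhead is therefore $\Theta(P)$ words, where a word is a slot or $\log C$ bits. In particular, it is constant for one producer.

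**Practical impact.** The first bound applies to a ring buffer of references, which can compare and hash its elements but cannot invent new ones. Dedicating one thread to dequeuing does not let such a buffer be non-blocking and linearizable with a fixed number of counters. The statement is asymptotic, and we have not optimized the constants.

**Theoretical impact.** The covering argument of [3] counts locations. Ours counts memory states. We pause producers at random places and then fill the queue, which forces the memory to lose most of its information about them.

## 2 One Consumer: The Intuition

### 2.1 A Queue without Extra Slots

Suppose that producers only replace the null value $\bot$ by an element, and that only the consumer restores $\bot$. A delayed producer then destroys nothing. At worst, its element arrives in an unexpected slot. We can accept this element if the metadata records the order in which the slots are served.

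Listing 1 follows this idea. The slots `a[1..C]` are initially $\bot$. The location `S` stores a version number and an ordering of the slots.

```
fun update(s, I) = CAS(&S, s, (s.version + 1,
      s.order with the slots of I moved, in turn, to the back))
fun tick() = while (!update(S, [])) {}

fun enqueue(y) = while (true) {
  s := S; read a[1..C]
  if no slot was ⊥:
    if update(s, []): return false
  else:
    i := the first slot that was ⊥
    if update(s, [i]) && CAS(&a[i], ⊥, y):
      tick(); return true
}
fun dequeue() = while (true) {
  s := S; read a[1..C]
  if every slot was ⊥:
    if update(s, s.order): return ⊥
  else:
    i := the first slot of s.order that was not ⊥; x := its content
    if update(s, the prefix of s.order ending at i):
      a[i] := ⊥; tick(); return x
}
```
*Listing 1. A single-consumer queue with exactly $C$ slots.*

**Proposition 2.1.** *Listing 1 is a lock-free linearizable bounded queue for one consumer and any finite number of producers.*

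The proof is in Appendix A. The algorithm is value-independent, since it only ever compares the content of a slot with $\bot$.

### 2.2 Slots and Metadata

Listing 1 spends $\Theta(C\log C)$ bits on the ordering. To save them, an algorithm could let producers overwrite misplaced elements. But an overwriting step can itself be delayed, and may later destroy an element of a full queue. The lower bound shows that both choices are expensive.

## 3 One Consumer: The Lower Bound

### 3.1 The Lower Bound: Proof Overview

We enqueue values from a small set of size $m$. A full queue then has $m^C$ possible contents, and a small overhead leaves few memory states for each of them.

We first show that most slots have at least two contents that a producer can be made to overwrite (Lemma 3.7). Otherwise, many slots are write-once for the producers. We pause producers just before they write to random slots of this kind, empty the queue, release them, and fill the queue. Their writes cannot be undone, and the resulting states are too numerous for the memory.

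Next, we pause producers just before random overwriting steps. We bring many of these executions to one common memory state, from which the queue behaves identically in all of them. We then find a content of the full queue under which many of the paused steps succeed. A pending enqueue cannot affect a full queue, so every damaged state must represent the same content as before. Again, there are too few states.

If the algorithm may use $\bot$ as a code symbol, it has too many spare states for this last count. A preliminary round of pausing takes them away (Lemma 3.8).

### 3.2 Model

**Threads and atomic operations.** There are $P$ *producers*, which invoke `enqueue`, and one *consumer*, which invokes `dequeue`. Threads are asynchronous and deterministic. The memory consists of $n=C+X$ *slots*, where $X\ge0$, and of *metadata*. Slots are the value-locations of [3].

A step applies an arbitrary atomic read-modify-write operation either to one slot or to the entire metadata. This includes reads, writes, CAS and swap. As in [3], it excludes LL/SC on slots. An operation starts from a local state determined by its thread and its argument, so any variable kept between operations counts as metadata.

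**Bounded queue.** An `enqueue(y)` returns `false` if the queue has $C$ elements. Otherwise it appends $y$ and returns `true`. A `dequeue()` removes and returns the oldest element, or returns $\bot$ if there is none. Values may repeat. Implementations are linearizable [7] and *obstruction-free*: from any reachable configuration, an operation that runs alone completes.

**Memory overhead.** The *length* of an execution is the number of maximal intervals whose events belong to a single operation. An execution is *short* if its length is at most $C^3$. An implementation has $B$ *metadata bits* if its metadata takes at most $2^B$ states in short executions. Thus an unbounded operation counter costs only $O(\log C)$ bits. We write $\log$ for the binary logarithm.

### 3.3 Algorithm Restrictions

**Definition 3.1.** An implementation is *non-creative* if every slot always holds $\bot$ or the argument of an enqueue that has been invoked.

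When slots are initially $\bot$, this follows from the condition of the same name in [3], which is one of the three parts of their value-independence. We do not assume the other two.

**Definition 3.2.** An implementation is *uncompressed* if at least $C$ slots are non-null in every reachable configuration where the consumer is idle and, running alone, would perform $C$ successful dequeues.

In the model of [3], this holds automatically when the $C$ elements are distinct. Definition 3.2 requires it for repeated elements too.

### 3.4 Auxiliary Notions

Fix a non-creative implementation with $P<C$, and a set $V$ of $m$ values. From now on, all enqueue arguments lie in $V$.

**Fills and drains.** A producer that we pause inside an operation is *frozen*. The *worker* is the lowest-numbered idle producer. In a *fill* with $v\in V^C$, the worker runs alone and enqueues $v_1,\dots,v_C$. The fill *succeeds* if all these operations return `true`. In a *drain*, the consumer runs alone until a dequeue returns $\bot$.

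A configuration is *settled* if its execution ends with a drain, every thread is idle or frozen, and every fill from it succeeds. The next lemma adapts the fill-and-empty argument of [3].

**Lemma 3.3.** *Suppose that every thread is idle or frozen and that some producer is idle. Then the worker and the consumer can reach a settled configuration by an extension of length at most $3CP$. This extension depends only on the memory state and on the identity of the worker.*

*Proof.* Drain the queue. While some fill would fail, run the lexicographically first such fill and drain again. In any linearization, a failed fill requires a frozen enqueue to take effect between the two surrounding dequeues that return $\bot$. Hence fewer than $P$ fills are run. Each drain has at most $C+P\le2C$ operations. ∎

We call this extension *settling*.

**Full states.** A memory state $M$ is *full* if it is reached by a short execution that leaves the consumer idle, and $C$ solo dequeues from it all succeed. Their results depend only on $M$ and form its *output* $\mathrm{out}(M)$.

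A configuration *holds* $v\in V^C$ if its last dequeue has returned $\bot$ and was followed by successful, non-overlapping enqueues of $v_1,\dots,v_C$, in this order. The capacity is $C$, so no other successful enqueue can be linearized between that dequeue and the next one. If the execution is short, the memory state is therefore full and has output $v$. This has two consequences that we use throughout:

- the $m^C$ fills from a settled configuration end in distinct full states;
- a configuration that holds $v$ still holds $v$ after any steps of producers.

**Counting.** We treat two cases together. In the *uncompressed case* we assume Definition 3.2 and set $\omega=1/n$. In the *general case* we set $\omega=1$. Let
$$R=B\ln2+X\ln(m/\omega)+n\omega/m .$$

A *pair* $(i,x)$ consists of a slot $i$ and a content $x\in V\cup\{\bot\}$. A state *matches* the pair if slot $i$ holds $x$. In the uncompressed case, a pair is *proper* if $x\ne\bot$. In the general case, every pair is proper.

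For $0<\eta<1$, a proper pair is *$\eta$-rare* in a set $A$ of states if fewer than $\eta|A|/m$ states of $A$ match it. Put $\kappa(\eta)=1-\eta-\eta\ln(1/\eta)$. Then $\kappa(\eta)$ is positive, tends to $1$ as $\eta\to0$, and satisfies $1/\kappa(0.01)<1.06$.

**Lemma 3.4.**

*(a) For any $d\ge0$, at most $e^Rm^{C-d}$ full states have prescribed contents in $d$ given slots.*

*(b) Let $A$ be a set of full states that agree on a set $I$ of $j$ slots. Suppose that $|A|\ge e^{-\Delta}m^C(\eta/m)^j$ for a real number $\Delta$. Then the number of $\eta$-rare pairs at slots outside $I$ is at most*
$$m\,\bigl(R+\Delta+j\ln(1/\eta)\bigr)/\kappa(\eta).$$

*Proof.* (a) Give weight $\omega$ to $\bot$ and weight $1$ to each value. The weight of a state is the product of the weights in its $n-d$ unprescribed slots. A full state has weight at least $\omega^X$, since in the uncompressed case it has at most $X$ null slots. The total weight of the states with the prescribed contents is at most $2^B(m+\omega)^{n-d}\le2^Bm^{n-d}e^{n\omega/m}$. Divide by $\omega^X$.

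(b) Let $g$ be the number of these pairs, with $g_i$ of them at slot $i$. Lower their weights from $1$ to $\eta$, and take products over the slots outside $I$. The total weight of $A$ is at most
$$2^B\prod_{i\notin I}\bigl(m+\omega-(1-\eta)g_i\bigr)\le2^Bm^{n-j}\exp\Bigl(\frac{n\omega-(1-\eta)g}{m}\Bigr).$$
On average, a state of $A$ matches at most $\eta g/m$ of these pairs. By the AM–GM inequality, the total weight is at least $|A|\,\omega^X\eta^{\eta g/m}$. Taking logarithms gives $\kappa(\eta)g/m\le R+\Delta+j\ln(1/\eta)$. ∎

**Selecting paused steps.** A *triple* $(i,x,z)$ consists of a proper pair $(i,x)$ and a content $z\ne x$. It describes a step that would change slot $i$ from $x$ to $z$.

Given a set $A$ of states and parameters $\eta$ and $k$, the *selection* scans a sequence of triples. Its *current set* consists of the states of $A$ that match the pairs of all triples accepted so far. It accepts a triple if its slot differs from the accepted slots and its pair is not $\eta$-rare in the current set. It stops after $k$ acceptances, and it *fails* if the sequence ends first.

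After $j$ acceptances, the current set has at least $|A|(\eta/m)^j$ states, so Lemma 3.4(b) applies to it. Suppose that there are $s$ random triples, that each scanned triple is accepted with conditional probability at least $\alpha$, and that $k\le\alpha s/2$. By the Chernoff bound, the selection then fails with probability at most $e^{-\alpha s/8}$.

**Lemma 3.5.** *Consider $s$ random triples, each of which takes any given value with probability at most $p$, conditioned on the earlier ones. Let $A\neq\emptyset$ and $A'$ be fixed sets of full states such that at most $\lambda|A|$ couples $(M,M')\in A\times A'$ have equal outputs.*

*Let $\mathcal E$ be an event on which the following holds: whenever $M\in A$ matches the pairs of some of the triples, at distinct slots, applying these triples to $M$ gives a state of $A'$ with the same output. Then*
$$\Pr[\mathcal E]\le\Pr[\text{the selection fails}]+\lambda\,(spm/\eta)^k .$$

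*Proof.* Let $\sigma$ be a sequence of $k$ triples accepted in some outcome in $\mathcal E$. Applying $\sigma$ to the final current set gives at least $|A|(\eta/m)^k$ couples $(M,M')$ with equal outputs. Such a couple determines $\sigma$ up to order, because $M$ and $M'$ differ exactly at the slots of $\sigma$. So there are at most $k!\,\lambda(m/\eta)^k$ such sequences. Each is a subsequence of the random triples with probability at most $\binom skp^k$. ∎

### 3.5 The Lower Bound: Complete Proof

**Theorem 3.6.** *For every $\varepsilon\in(0,1/2)$ there are $\delta>0$ and $P_0$ such that the following holds whenever $P_0\le P\le C^{1/2-\varepsilon}$. Consider a deterministic, obstruction-free, linearizable, non-creative bounded queue over at least $C$ values, with $P$ producers and one consumer.*

*(a) It satisfies $B+X\log C\ge\delta P$.*

*(b) If it is uncompressed, it satisfies $B+X\log C\ge\delta P\log C$.*

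Suppose that one of the bounds is violated. We fix $\varepsilon$ and take $P$, and hence $C$, sufficiently large. Write $\rho=n/m$.

- For (a), use the general case. Set $\gamma=10^{-5}$, $c=\varepsilon\gamma/2500$, $m=\lceil n/(cP)\rceil$ and $\delta=\gamma c/8$. Then $cP/2\le\rho\le cP$ and $R\le(1+\gamma/4)\rho$.
- For (b), use the uncompressed case. Set $m=\lceil\sqrt C\rceil$ and $\delta=\varepsilon^2/400$. Then $R\le2\delta P\ln C+1$.

The theorem follows with the smaller of the two values of $\delta$. In both cases,
$$n\le2C,\qquad\sqrt C\le m\le C,\qquad R\le\varepsilon^2P\ln C/100. \tag{1}$$

An extension of a configuration $\Gamma$ is *free* if the producers frozen in $\Gamma$ take no steps in it. A pair $(i,x)$ is *exposed* at $\Gamma$ if, in some free extension of length at most $C^2$, a producer changes slot $i$ from $x$ to something else.

**Lemma 3.7.** *Let $\Gamma$ be a settled configuration with at most $f=\varepsilon P/12$ frozen producers, reached by an execution of length at most $C^3/2$. Then at least $3n/4$ slots have two or more exposed pairs.*

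*Proof.* Otherwise, there are a set $U$ of at least $n/4$ slots and contents $o_i$, for $i\in U$, such that no pair $(i,x)$ with $i\in U$ and $x\ne o_i$ is exposed. Call a slot $i\in U$ *sealed* when it does not hold $o_i$. All extensions below are free extensions of $\Gamma$ of length $O(CP^2)$, which is less than $C^2$. So no producer changes a sealed slot in them.

Suppose that $b$ slots are sealed in one of the settled configurations below. All $m^C$ fills preserve their contents, so Lemma 3.4(a) and (1) give
$$m^b\le e^R\quad\text{and}\quad b\le P. \tag{2}$$

**First step: freezing.** We freeze $\ell=\lfloor P/2\rfloor$ more producers, at distinct slots $i_1,\dots,i_\ell$. Stage $j$ starts in a settled configuration. For $y\in V$, let $Z(y)$ be the set of pairs $(i,z)$ with $i\in U\setminus\{i_1,\dots,i_{j-1}\}$ such that, in some fill, an `enqueue(y)` changes slot $i$ from $o_i$ to $z$. Call $y$ *rich* if $|Z(y)|\ge q$, where $q=\lceil n/5\rceil$.

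At least $m/100$ values are rich. If not, the fills that use no rich value end in at least $(0.99m)^C$ states. By Lemma 3.4(b), at most $1.06\,m(R+0.011C)\le0.02\,mn$ pairs are $0.01$-rare in this set of states. Now consider the pairs $(i,z)$ in which $i\in U$ is unsealed and not yet chosen, and $z\in V\setminus\{o_i\}$. There are at least $(n/4-2P)(m-1)\ge0.24\,mn$ of them. So at least $0.22\,mn$ of them are matched after a fill that uses no rich value. A fill changes a slot of $U$ at most once, so each of these lies in $Z(y)$ for some $y$ that is not rich. But those sets contain fewer than $mn/5$ pairs in total, a contradiction.

Draw $y_j$ uniformly from the rich values. Fix a set $Z_j\subseteq Z(y_j)$ of size $q$, and draw $(i_j,z_j)$ uniformly from it. Run a corresponding fill until `enqueue`$(y_j)$ is about to make this change. Freeze the worker there and settle.

**Second step: releasing.** Let each of the $\ell$ producers take one step. Let $H$ be the set of indices $j$ for which $i_j$ was unsealed just before these steps. For $j\in H$, slot $i_j$ is now sealed with content $z_j$. By (2),
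$$m^{\ell-|H|}\le e^R. \tag{3}$$

Complete the $\ell$ operations, one at a time. Draw $v\in V^C$ uniformly, and let the worker enqueue its entries until one enqueue fails or all succeed. Let $M$ be the final memory state. The consumer has taken no step since the release, so $M$ matches $(i_j,z_j)$ for every $j\in H$.

Extend the execution by $C$ solo dequeues and take a linearization. The queue has $C$ elements after the worker's last enqueue, so $M$ is full. These elements come from producers frozen in $\Gamma$, from the released operations, and from $v$. The released operations completed before $v_1$ was enqueued. Hence there are a set $J\subseteq\{1,\dots,\ell\}$ and a set $F$ of at most $f$ positions with the following property:

> $(*)$ Deleting the positions $F$ from $\mathrm{out}(M)$ leaves the values $y_j$, $j\in J$, in some order, followed by $v_1,\dots,v_{C-|J|-|F|}$.

**Third step: few matches.** Let $d=\lceil3\sqrt C\rceil$. Call an outcome *light* if $M$ matches fewer than $d$ pairs of each $Z_j$.

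Condition on all draws except $v$. By $(*)$, the sequence $v_1,\dots,v_{C-P}$ is a subsequence of $\mathrm{out}(M)$. So any given state is the final one with probability at most $C^Pm^{P-C}$. By Lemma 3.4(a), the number of full states that match at least $d$ pairs of $Z_j$ is at most
$$\binom qd e^Rm^{C-d}\le\Bigl(\frac{eq}{dm}\Bigr)^de^Rm^C\le2^{-d}e^Rm^C .$$
Since $P\ln C=o(\sqrt C)$, the outcome is light with probability at least $1-\ell\,2^{-d}e^R(Cm)^P\ge1/2$.

**Fourth step: counting.** Fix $M$, $J$, $F$, and a set $H$ satisfying (3). A light outcome with these data must meet three requirements, which we examine in the order of the draws.

- For $j\in J$, the value $y_j$ is one of at most $\ell$ values determined by $(*)$. The conditional probability is at most $100\ell/m$.
- For $j\in H$, the state $M$ matches fewer than $d$ pairs of $Z_j$, and $(i_j,z_j)$ is one of them. The conditional probability is at most $d/q$.
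- The first $C-|J|-|F|$ entries of $v$ are those prescribed by $(*)$.

We have $d/q\le16/\sqrt C$ and $q/d\le m$. Using (3), the probability of meeting all the requirements is at most
$$(100\ell)^{\ell}\,(16/\sqrt C)^{\ell}\,e^R\,m^{f-C}.$$
There are at most $e^Rm^C$ choices of $M$, and at most $4^\ell(C+1)^f$ choices of $(J,H,F)$. Summing and using (1),
$$\frac12\le e^{2R}\,C^{3f}\Bigl(\frac{6400\,\ell}{\sqrt C}\Bigr)^{\ell}\le C^{3\varepsilon P/8}\bigl(6400\,C^{-\varepsilon}\bigr)^{\lfloor P/2\rfloor}.$$
The right-hand side tends to zero, a contradiction. ∎

For a settled configuration $\Gamma^*$ and $v\in V^C$, let $\Phi(v)$ be the set of memory states of the configurations that hold $v$ and are reached from $\Gamma^*$ by free extensions of length at most $3PC^2$. Put $R'=R$ in the uncompressed case and $R'=\gamma\rho$ in the general case.

**Lemma 3.8.** *There are a settled configuration $\Gamma^*$, reached by an execution of length at most $C^2$, and a set $G\subseteq V^C$ such that*
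$$|G|\ge m^C/2\quad\text{and}\quad\sum_{v\in G}|\Phi(v)|\le e^{R'}|G|.$$
*The configuration has no frozen producers in the uncompressed case, and at most $\varepsilon P/24$ in the general case.*

*Proof.* In the uncompressed case, settle the initial configuration, take $G=V^C$, and apply Lemma 3.4(a). We now treat the general case.

**Freezing.** Settle the initial configuration and perform $s=\lceil100\rho/\gamma\rceil\le\varepsilon P/24$ stages. In each stage, consider the pairs $(i,z)$ such that some step of some fill changes slot $i$ to $z$. By Lemma 3.4(b), all but $1.06\,mR\le2n$ pairs are matched after some fill, and only $n$ pairs are matched before it. So at most $3n$ of the $n(m+1)$ pairs are missing from our set.

Draw $(i,z)$ uniformly from the set. Run a corresponding fill up to that step, freeze the worker, and settle. If $x$ is the content that the step was about to replace, record the triple $(i,x,z)$. Each triple has conditional probability at most $p=2/(nm)$. Its slot lies in any given set $W$ with conditional probability at least $|W|/n-3/m$.

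**Forgetting.** After the last stage, the frozen producers are $1,\dots,s$. In every outcome, the fills end in $m^C$ of the at most $e^Rm^C$ full states. So there is a state $M^*$ such that the event $\mathcal E$ that some fill ends in $M^*$ has probability at least $e^{-R}$.

On $\mathcal E$, run that fill and settle. The resulting configurations differ only in the local states of the frozen producers, so they have the same sets $\Phi(v)$. Let $\Gamma^*$ be any of them; its execution has length $O(CP^2)$, which is less than $C^2$. Let $G=\{v:|\Phi(v)|\le e^{\gamma\rho}\}$, and suppose that $|G|<m^C/2$.

**Releasing.** At most $m^C/4$ vectors are the output of more than $4e^R$ full states. Let $A$ be the union of the sets $\Phi(v)$ over all other vectors $v\notin G$. Then $|A|\ge e^{\gamma\rho}m^C/4$. Let $A'$ be the set of all full states, so that we may take $\lambda=4e^R$.

On $\mathcal E$, we can reach any state of $A$ in a configuration that holds its output, and then let any of the frozen producers take one step each. The configuration still holds the same vector. Hence Lemma 3.5 applies.

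Fix a constant $\eta$ with $\kappa(\eta)\ge1-\gamma/4$, and put $k=\lfloor\gamma\rho/(8\ln(1/\eta))\rfloor$. Apply Lemma 3.4(b) with $\Delta=\ln4-\gamma\rho$. Throughout the selection, the number of rare pairs outside the accepted slots is at most
$$\frac{m\rho\,(1+\gamma/4-\gamma+\gamma/4)}{1-\gamma/4}\le(1-\gamma/4)\,n .$$
So at least $\gamma n/4-k$ unaccepted slots have no rare pair, and each scanned triple is accepted with conditional probability at least $\gamma/5$. Lemma 3.5 gives
$$e^{-R}\le e^{-2.5\rho}+4e^R\Bigl(\frac{2s}{\eta n}\Bigr)^k .$$
Here $2s/(\eta n)\le C^{-1/2}$ and $k=\Theta(\rho)$, so the right-hand side is at most $2e^{-2\rho}$. This contradicts $R\le(1+\gamma/4)\rho$. ∎

*Proof of Theorem 3.6.* Take $\Gamma^*$ and $G$ from Lemma 3.8, and let $A'=\bigcup_{v\in G}\Phi(v)$. In the uncompressed case, put $k=\lfloor\varepsilon P/24\rfloor$ and $s=2k$. In the general case, put $s=\lfloor\rho/600\rfloor$ and $k=\lfloor s/10\rfloor$.

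**Freezing.** Starting from $\Gamma^*$, perform $s$ stages. In each stage, draw a proper exposed pair $(i,x)$ uniformly. Run a fixed witnessing extension until a producer is about to change slot $i$ from $x$ to some $z$. Freeze this producer and record the triple $(i,x,z)$. Then complete all pending operations that are not frozen, and settle.

A stage has length at most $2C^2$, and at most $\varepsilon P/12$ producers are ever frozen. So Lemma 3.7 applies at every stage. The draw is made from at least $3n/4$ pairs, and from at least $3n/2$ pairs in the general case. We may therefore take $p=2/n$. All executions in this proof are free extensions of $\Gamma^*$ of length at most $3PC^2$.

**Forgetting.** In every outcome, the fills with $v\in G$ end in $|G|$ distinct states of $A'$. Also $|A'|\le e^{R'}|G|$. So there are a state $M^*$ and a producer $w$ such that the following event $\mathcal E$ has probability at least $e^{-R'}/P$: the worker is $w$, and some fill ends in $M^*$.

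On $\mathcal E$, run that fill and settle. By Lemma 3.3, the resulting memory state is the same for all outcomes in $\mathcal E$. So is the set $A$ of states in which the subsequent fills with $v\in G$ end.

**Releasing.** The set $A$ has $|G|\ge m^C/2$ states, with distinct outputs, so we may take $\lambda=e^{R'}$. After a fill with $v\in G$, steps of the $s$ newly frozen producers lead to states of $\Phi(v)$. Hence Lemma 3.5 applies. With $\eta=0.01$, it gives
$$e^{-R'}/P\le\Pr[\text{the selection fails}]+e^{R'}(200s/\rho)^k. \tag{4}$$
By Lemma 3.4(b), the number of proper pairs that the selection would reject at any moment is at most
$$1.06\,m\,(R+\ln2+k\ln100)+k(m+1)\le m\,(1.1R+8k). \tag{5}$$

*Uncompressed case.* By (5), a triple is rejected with conditional probability $O(P\ln C/\sqrt C)$, which is at most $C^{-\varepsilon/2}$. A failing selection rejects at least $k$ of the $2k$ triples, so it has probability at most $4^kC^{-\varepsilon k/2}$. Also $200s/\rho\le C^{-\varepsilon/2}$. Thus (4) yields
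$$2R\ge\frac{\varepsilon k}{2}\ln C-k\ln4-\ln(2P)=\Bigl(\frac{\varepsilon^2}{48}-o(1)\Bigr)P\ln C .$$
This contradicts (1).

*General case.* The bound (5) is at most $1.2n$. So a triple is accepted with conditional probability at least $1/5$, and the selection fails with probability at most $e^{-s/40}$. Also $(200s/\rho)^k\le3^{-k}\le e^{-s/40}$. Thus (4) yields
$$s/40\le2\gamma\rho+\ln(2P).$$
The left-hand side is $\rho/24000-O(1)$. Since $\rho\ge cP/2$, the right-hand side is $\rho/50000+o(\rho)$, a contradiction. ∎

### 3.6 The Upper Bound

To show that part (b) is tight, we restate the memory-optimal algorithm of [3] with a single metadata location. The idea is theirs: one enqueuer owns a ring slot and copies later elements into it on behalf of the others. This form makes it clear that consumers cost nothing.

**Algorithm overview.** There are a ring `a[0..C-1]` and spare slots `b[1..P]`. The location `S` holds the counters `head` and `tail`. For each producer it also holds the index of its spare slot and the ring index that it owns, if any. Initially both counters are zero, `spare[p] = p`, and `owns[p] = none`.

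```
fun home(s, i) =
  if s.owns[r] == i for some r then b[s.spare[r]] else a[i]

fun enqueue(y) {                      // run by producer p
  b[S.spare[p]] := y
  do {
    s := S
    if s.tail == s.head + C: return false
    i := s.tail % C; t := s with tail incremented
    if s.owns[r] == i for some r: exchange t.spare[p], t.spare[r]
    else: t.owns[p] := i
  } until CAS(&S, s, t)
  if t.owns[p] == i:
    do { s := S; a[i] := b[s.spare[p]] }
    until CAS(&S, s, s with owns[p] = none)
  return true
}
fun dequeue() = while (true) {
  s := S
  if s.head == s.tail: return ⊥
  x := home(s, s.head % C)
  if CAS(&S, s, s with head incremented): return x
}
```
*Listing 2. A queue whose overhead depends only on the number of producers.*

**Theorem 3.9.** *For $P\le C$ producers and any number of consumers, Listing 2 is lock-free, linearizable, non-creative and uncompressed. It has $X=P$ and $B=O(P\log C)$, with all metadata in one CAS location.*

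*Proof.* The value of `S` never repeats, because each update either increases a counter or only clears an ownership. An operation performs at most two successful CAS steps, and a CAS fails only if another has succeeded. This gives lock-freedom.

We claim that, for `head` $\le j<$ `tail`, element number $j$ is stored in `home(S, j % C)`. No write modifies a current home. Indeed, a producer writes to its spare slot only while it owns nothing, and then no other thread can reassign that slot. It writes to `a[i]` only while it is the unique owner of $i$.

An increment of `tail` makes the enqueuer's spare slot the home of $i$. At that moment no element of the queue has ring index $i$. A release of $i$ succeeds only if `S` was unchanged during the copy, so `a[i]` equals the old home. This proves the claim.

Linearize a successful operation at its counter increment, and a failed one at its last read of `S`. A successful dequeue reads its element while `S` is unchanged, so by the claim it returns the oldest element. The remaining properties are immediate. ∎

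## 4 Related Work

The closest work is that of Aksenov et al. [3], from which we take the problem, the separation of slots from metadata, and the use of fills and drains. Their bound counts slots however large the metadata is, and allows up to $2C$ threads. Ours counts slots and metadata together, for fewer threads. In exchange, it needs only one consumer and drops both independence conditions. They also obtain constant overhead with LL/SC, and with distinct elements and unlimited versions of $\bot$. Both lie outside our model.

Covering arguments go back to Burns and Lynch [4]. Fich, Hendler and Shavit [6] proved linear space bounds for wait-free objects built from conditional primitives, and Aghazadeh and Woelfel [2] proved bounds for ABA detection. These results count all base objects, so they do not bound the excess over $C$ when $C$ is large. Jafarizadeh [8] determines the number of buffers needed for direct CAS publication with paused writers, without charging for metadata.

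Counting arguments were used for the storage cost of shared memory emulation by Cadambe, Wang and Lynch [5]. Lemma 3.5 resembles the sphere-packing bound for codes. The sealed slots of Lemma 3.7 resemble the defective cells of Kuznetsov and Tsybakov [9].

Among practical designs, SCQ [10] uses $\Theta(C)$ extra words. Jiffy [1] is an unbounded single-consumer queue with a flag for each element. As in Listing 1, its consumer skips the slots of delayed producers.

## 5 Discussion

For non-creative uncompressed queues with $P\le C^{1/2-\varepsilon}$ producers, the optimal overhead is $\Theta(P)$ words, whatever the number of consumers. A single consumer allows the overhead to be moved from slots to metadata, but does not remove it.

Three questions remain open. First, without Definition 3.2, our lower and upper bounds differ by a factor of $\log C$. Second, we do not know whether the linear bound extends to $P\ge\sqrt C$. Lemma 3.7 needs more values than paused producers, while the final count needs the product of the two numbers to be below $C$. Third, our proof relies on there being only one null value, and the overhead with a fixed larger number of nulls is not determined here.

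## A The Queue without Extra Slots

We prove Proposition 2.1. Below, an *update* is a successful call of `update`, and a *tick* is the update that ends a call of `tick`.

### A.1 Progress Guarantee

Suppose that only finitely many operations complete in an infinite execution. Each operation changes at most one slot, once, so the slots eventually stop changing. An enqueue retries after an update only if its chosen slot changed after it was read. Hence there are finitely many updates. But once `S` stops changing, any thread that keeps taking steps performs another update, a contradiction.

### A.2 Correctness

By lock-freedom, it suffices to consider finite executions in which every operation is complete. We distinguish elements by the operations that wrote them. As for the queue of Herlihy and Wing [7], the linearization points depend on later events.

View an update as *moving* its slots at consecutive instants. Then `S.order` lists the moved slots by the time of their last move, behind the slots that have never been moved. The last move of a successful dequeue *takes* the element that it returns. Every other move is of a slot that was read as $\bot$ since the preceding update. Hence:

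> $(\dagger)$ If an element is written to slot $i$ before an update $u$, then there is no move of $i$ after $u$ and before the element is taken.

**Successful enqueues.** The *point* of an element is the last move of its slot before it is taken. If it is never taken, its point is the last move of its slot in the execution. Linearize the enqueue there. This is no earlier than the enqueuer's own move and, by $(\dagger)$, it is earlier than its tick.

**Successful dequeues.** Linearize a dequeue at its tick or, if this is earlier, just before the point of the next element written to the same slot. That point is no earlier than the dequeue's take. So the dequeue is linearized within its interval and after the point of its own element. The elements of one slot now have disjoint lifetimes in the linearization. Therefore every successful enqueue finds fewer than $C$ elements.

**Order.** Suppose that $x$ is taken from slot $i$, and that $x'$ is taken later or never. The slot of $x'$ is either behind $i$ in the ordering just before this take, or it is moved by the same update. In both cases it has a move after the point of $x$ and before any take of $x'$. So $x'$ has a later point than $x$, and elements are returned in the order of their points.

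**Empty responses.** Linearize such a dequeue just before its update. Elements taken earlier have already been dequeued. Every other element has a later point, because the update moves all slots.

**Full responses.** Linearize such an enqueue at its final update $u$. Let $x$ be the element that it read in slot $i$ in that iteration. By $(\dagger)$, the point of $x$ precedes $u$. The location `S` did not change between this read and $u$, so the tick of any dequeue of $x$ follows $u$.

Hence either $x$ is in the queue at $u$, or the next element of slot $i$ has its point before $u$. In the second case, that element can be taken only after this tick, so it is in the queue at $u$. Each slot thus contributes one element, and the queue is full. ∎
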